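# THE m-STEP BFGS METHOD ONE PAIR SHORT OF QUADRATIC TERMINATION: AN INVARIANT MEASURE AND ACCELERATION ON AVERAGE

Claude

*Autonomous unpublished manuscript*

The m-step BFGS method (L-BFGS) with perfect line search is studied on a strictly convex quadratic function when its storage is not empty at the start. The results on rates assume that the error and the stored steps lie in an invariant subspace of the Hessian of dimension $m+2$, on which the condition number is $\kappa>1$. After $m$ iterations such a subspace exists for every nonscalar Hessian of order $m+2$. It exists in every larger dimension if the Hessian is a scalar matrix plus a matrix of rank one.

We prove that the normalized iteration then preserves an explicit probability measure equivalent to the uniform one. Almost every run converges exactly linearly, and the mean rate is computed exactly. The geometric mean of the convergence factor under this measure is at most $(\kappa-1)/(\kappa+2\sqrt{m\kappa}+1)$. An exponential bound for the probability of slow convergence is also given.

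## 1. INTRODUCTION

The m-step BFGS method of Nocedal [11] and Lukšan [10] minimizes a function $F$ on $R^n$ by the iteration

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-H_{k,0}\,g_k. \tag{1.1}$$

Here $g_k$ is the gradient at $x_k$, and $H_{k,0}$ is built from the last $m$ pairs $d_i=x_{i+1}-x_i$, $y_i=g_{i+1}-g_i$. Lukšan admitted two free parameters in each update. He proved that, whatever their values, the method with perfect line search reproduces the method of conjugate gradients on a quadratic function. Further results of this kind are in [4] and [7].

That theorem needs an empty storage at the start. It does not apply if $F$ is quadratic only near its minimizer, or if the pairs are inherited from another problem. We call this situation a *warm start*. For $m=1$ its effect is classical. Crowder and Wolfe [3] showed that the convergence can be merely linear, and Powell [12] proved that it is only linear unless termination occurs.

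We measure the error by $(F-\min F)^{1/2}$ and denote the condition number of the Hessian by $\kappa$. The standard bounds for the convergence factors of steepest descent and of conjugate gradients are

$$\frac{\kappa-1}{\kappa+1}\qquad\text{and}\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.2}$$

The first remains valid for the m-step BFGS method after a warm start. The proof of the second rests on minimization over a Krylov subspace, which a warm start destroys. The linear rate of Liu and Nocedal [9] does not improve with $m$. For related subspace methods with certain bounded memories, Kuruzov, Dorofeev and Gasnikov [8] recently constructed smooth strongly convex functions on which there is no acceleration. These results do not say how the method behaves from a typical warm start, or what the stored pairs are then worth.

We answer these questions in the first case in which termination is lost. In dimension at most $m+1$ the method terminates from every warm start. We treat runs confined to an invariant subspace of dimension $m+2$ on which the Hessian is not scalar. In Section 2 we show that the normalized iteration then preserves an explicit probability measure. In Section 3 we deduce that almost every run has a positive asymptotic convergence factor. We compute its geometric mean under this measure and show that it is at most

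$$\frac{\kappa-1}{\kappa+2\sqrt{m\kappa}+1}. \tag{1.3}$$

For $m=0$ and $m=1$, expression (1.3) reduces to the two factors (1.2). We also bound the probability that an individual run is slow.

Section 4 concerns Hessians with one outlying eigenvalue, for which the assumption holds in any dimension $n\ge m+2$. For them we extend Powell's alternative to every $m$. When the outlier is the largest eigenvalue, we show that slow runs have positive measure, and we find the limit in probability of the rate as $m\to\infty$ with $\kappa/m$ convergent.

The study of a normalized iteration as a dynamical system goes back to Akaike [1]. Ergodic rates of optimization methods were developed by Pronzato, Wynn and Zhigljavsky [13]. It is known that gradient methods attain the second factor in (1.2) when their inverse steplengths follow an arcsine law [2], [5], [14], and our Theorem 3.1 uses a related logarithmic integral. In those methods the distribution is imposed by design, whereas here it belongs to the unmodified deterministic iteration. The passage from short-time averages to infinite-time averages without ergodicity is an idea of Khinchin [6]. We know of no earlier invariant density or mean rate for the m-step BFGS method.

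## 2. PROPERTIES OF THE METHOD AFTER A WARM START

Throughout the paper $m\ge1$ and

$$F(x)=\tfrac12(x-\tilde x)^TG(x-\tilde x), \tag{2.1}$$

where $G$ is symmetric positive definite. We write $F_k=F(x_k)$. All line searches are perfect, that is, $g_{k+1}^Td_k=0$. The method stops only if $g_k=0$, and it is never restarted.

The *initial data* consist of $x_0$ and arbitrary pairs $(d_i,y_i)$, $-m\le i<0$, with $y_i^Td_i>0$. Put $\sigma_i=y_i^Td_i$ and $V_i=I-y_id_i^T/\sigma_i$. In product form, the update of [10] reads $H_{k,m}=I$ and

$$H_{k,j-1}=\gamma_{k,j}V_{k-j}^TH_{k,j}V_{k-j}+\frac{\varrho_{k,j}}{\sigma_{k-j}}\,d_{k-j}d_{k-j}^T,\qquad 1\le j\le m. \tag{2.2}$$

The parameters $\gamma_{k,j}$ and $\varrho_{k,j}$ are arbitrary positive numbers, so all these matrices are positive definite.

We say that the last $l$ pairs are *conjugate* at iteration $k$ if

$$y_i=Gd_i,\qquad g_k^Td_i=0,\qquad d_i^TGd_j=0\quad(i\ne j) \tag{2.3}$$

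for $k-l\le i,j<k$. The state at iteration $k$ is called conjugate if $g_k\ne0$ and (2.3) holds with $l=m$. The first lemma is the usual hereditary argument, as in [10] and [11].

**Lemma 2.1.** For any initial data, the state at every iteration $k\ge m$ with $g_k\neq0$ is conjugate. From a conjugate state, $s_k$ is a positive multiple of

$$-g_k+\sum_{i=k-m}^{k-1}\frac{y_i^Tg_k}{\sigma_i}\,d_i, \tag{2.4}$$

and the next state is conjugate unless $g_{k+1}=0$. If $n\le m+1$, the method terminates after at most $n$ iterations.

*Proof.* Let $g_k\ne0$ and let the last $l\le m$ pairs be conjugate. For these pairs $V_ig_k=g_k$ and $d_i^Tg_k=0$. Hence $H_{k,0}g_k$ is a positive multiple of

$$V_{k-1}^T\cdots V_{k-l}^TH_{k,l}\,g_k=\Big(I-\sum_{i=k-l}^{k-1}\frac{d_iy_i^T}{\sigma_i}\Big)H_{k,l}\,g_k .$$

It follows that $d_i^TGd_k=y_i^Td_k=0$ for $k-l\le i<k$. Therefore $g_{k+1}^Td_i=g_k^Td_i+d_k^TGd_i=0$. Since also $g_{k+1}^Td_k=0$, the last $l+1$ pairs are conjugate at iteration $k+1$.

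Induction from $k=l=0$ proves the assertions about conjugacy, and $l=m$ gives (2.4). If $n\le m+1$ and iteration $n$ is reached, then $g_n$ is orthogonal to $n$ independent vectors and so vanishes. □

With a conjugate state we associate the vectors

$$u=\frac{G^{1/2}(x_k-\tilde x)}{\sqrt{2F_k}},\qquad w_j=\frac{G^{1/2}d_{k-j}}{\sqrt{\sigma_{k-j}}},\quad 1\le j\le m .$$

They are orthonormal by (2.3).

**Assumption A.** The vectors $u,w_1,\dots,w_m$ lie in a subspace $E$ of dimension $m+2$ which is invariant under $G$. The restriction of $G$ to $E$ has condition number $\kappa>1$.

If $n=m+2$ and $G$ is not scalar, we can take $E=R^n$. If $n\ge m+2$ and $G=\lambda(I+\theta vv^T)$ with $\|v\|=1$ and $\theta\neq0$, we can take any subspace of dimension $m+2$ containing $u,w_1,\dots,w_m$ and $v$.

Under Assumption A, complete these vectors to an orthonormal basis $\xi=(u,w_1,\dots,w_{m+1})$ of $E$. Put

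$$a=u^TGu,\quad b=w_{m+1}^TGu,\quad w'=\frac{au+bw_{m+1}}{\sqrt{a^2+b^2}},\quad u'=\frac{bu-aw_{m+1}}{\sqrt{a^2+b^2}}. \tag{2.5}$$

By (2.4), the vector $G^{1/2}s_k$ is parallel to

$$\Big(I-\sum_{j=1}^m w_jw_j^T\Big)Gu=au+bw_{m+1}.$$

In the variables $G^{1/2}(x-\tilde x)$, a perfect line search is an orthogonal projection. It replaces $u$ by $u-(u^Tw')w'=b\,u'/\sqrt{a^2+b^2}$. The vector $w'$ enters the storage and $w_m$ leaves it. Thus, up to the signs of the basis vectors, one iteration is the map

$$T(u,w_1,\dots,w_{m+1})=(u',w',w_1,\dots,w_m), \tag{2.6}$$

and

$$\frac{F_{k+1}}{F_k}=\frac{b^2}{a^2+b^2}=e^{-2h(\xi)},\qquad h(\xi)=\tfrac12\log\Big(1+\frac{a^2}{b^2}\Big). \tag{2.7}$$

Changing signs in $\xi$ only changes signs in $T\xi$ and does not affect $h$. The map $T$ is defined on the whole set $\Omega$ of orthonormal bases of $E$, and termination corresponds to $b=0$.

Let $\mu$ be the uniform (Haar) probability measure on $\Omega$. It describes the following random state. Draw the error and $m$ directions independently from the normal density proportional to $\exp(-z^TGz/2)$ on $E$, conjugate the directions, and minimize along them. Define a second probability measure by

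$$d\nu=\frac{c_0}{u^TGu}\,d\mu , \tag{2.8}$$

where $c_0$ is the normalizing constant. Then $\kappa^{-1}\nu\le\mu\le\kappa\nu$.

**Theorem 2.2.** The map $T$ is a bijection of $\Omega$ which preserves $\nu$.

*Proof.* The map $T$ first replaces $(u,w_{m+1})$ by $(u',w')$ and then permutes the last $m+1$ vectors. The permutation preserves $\mu$ and the density (2.8). It remains to examine the replacement.

Fix $w_1,\dots,w_m$, and let $P$ be their orthogonal complement in $E$. Let $C$ be the matrix of the form $z^TGz$ on the plane $P$, in an orthonormal basis in which it is diagonal. Let $J$ be the rotation of $P$ through a right angle. Under the conditional uniform measure,

$$u=(\cos\varphi,\sin\varphi)^T,\qquad w_{m+1}=\varepsilon Ju,$$

where $\varphi$ and $\varepsilon=\pm1$ are uniform and independent. By (2.5),

$$w'=\frac{Cu}{\|Cu\|},\qquad u'=-\varepsilon Jw',\qquad w'=\varepsilon Ju' .$$

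In particular, $\varepsilon$ is unchanged.

Define a new angle by $C^{1/2}u/\|C^{1/2}u\|=(\cos\psi,\sin\psi)^T$. Differentiation gives

$$\frac{d\varphi}{u^TCu}=\frac{d\psi}{\sqrt{\det C}}. \tag{2.9}$$

Hence $\psi$ is conditionally uniform under $\nu$. Since $C^{1/2}JC^{1/2}=\sqrt{\det C}\,J$, the vector $C^{1/2}u'$ is a positive multiple of $-\varepsilon JC^{1/2}u$. The replacement is therefore the rotation $\psi\mapsto\psi-\varepsilon\pi/2$. This is a bijection which preserves the conditional measure. □

We record two consequences of the proof. First, by (2.9), the law of $(w_1,\dots,w_m)$ under $\nu$ has density $c_0(\det C)^{-1/2}$ with respect to its law under $\mu$.

Second, let $C=\operatorname{diag}(c_1,c_2)$ have condition number $K$. Then $K\le\kappa$, $|b|=|(c_1-c_2)\cos\varphi\sin\varphi|$, and $u$ is parallel to $(c_1^{-1/2}\cos\psi,\ c_2^{-1/2}\sin\psi)^T$. Consequently

$$\frac{|b|}{a}=\frac{K-1}{2\sqrt K}\,|\sin2\psi|\ \le\ S,\qquad S=\frac{\kappa-1}{2\sqrt\kappa}. \tag{2.10}$$

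The inequality is Wielandt's, and it holds for every orthonormal pair in $E$. Together with (2.7), it gives the first factor in (1.2).

## 3. RATE OF CONVERGENCE OF THE METHOD

We use Birkhoff's theorem in the following form (see [15]). Let $T$ preserve a probability measure and let $h$ be integrable. Then $k^{-1}\sum_{j<k}h\circ T^j$ converges almost everywhere and in the mean. The limit is the conditional expectation of $h$ with respect to the $T$-invariant sets.

In Theorems 3.1 and 3.3, Assumption A holds and the method starts from a conjugate state $\xi\in\Omega$.

**Theorem 3.1.** For almost every $\xi$ the method does not terminate, and

$$\lim_{k\to\infty}(F_k/F_0)^{1/(2k)}=e^{-R(\xi)},\qquad 0<R(\xi)<\infty. \tag{3.1}$$

Moreover,

$$\int R\,d\nu=\frac{\mathsf E\Big[(\det C)^{-1/2}\log\dfrac{\sqrt K+1}{\sqrt K-1}\Big]}{\mathsf E\big[(\det C)^{-1/2}\big]}. \tag{3.2}$$

The expectations are over a uniformly distributed plane $P\subset E$, where $C$ is the compression of $G$ to $P$ and $K$ is its condition number.

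*Proof.* We first show that $h$ is integrable. Since $a^2+b^2$ is bounded, it suffices to treat $\log|b|$. Given $u$, the variable $b$ is distributed as $\|Gu-au\|\,\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $R^{m+1}$. In an eigenbasis of $E$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_{m+2}$,

$$\|Gu-au\|^2=\sum_{i<j}(\lambda_i-\lambda_j)^2u_i^2u_j^2\ge(\lambda_1-\lambda_{m+2})^2u_1^2u_{m+2}^2 .$$

The logarithm of the modulus of a coordinate is integrable on a sphere, and $\lambda_1>\lambda_{m+2}$. Thus $h$ is integrable with respect to $\mu$ and $\nu$.

By Theorem 2.2, all the values $h(T^j\xi)$ are finite for almost every $\xi$. Birkhoff's theorem and (2.7) give (3.1) and $\int R\,d\nu=\int h\,d\nu$. Positivity of $R$ follows from (2.10).

Fix a plane with $K>1$; the other planes form a null set because $h$ is integrable. Put $q=(\sqrt K-1)/(\sqrt K+1)$. Then $(K-1)/(2\sqrt K)=2q/(1-q^2)$, and (2.10) yields

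$$1+\frac{a^2}{b^2}=\frac{(1-q^2)^2+4q^2\sin^22\psi}{4q^2\sin^22\psi}=\frac{|1-q^2e^{4i\psi}|^2}{q^2\,|1-e^{4i\psi}|^2}.$$

The mean of $\log|1-re^{4i\psi}|$ over $\psi$ is zero for $0\le r\le1$. Hence the mean of $h$ over $\psi$ is $\log(1/q)$. Averaging over the planes with the weight $c_0(\det C)^{-1/2}$ gives (3.2). □

Thus the mean rate is an average of conjugate gradient rates of two-dimensional sections of $F$. Since $K\le\kappa$, the second bound in (1.2) holds on average. To find the influence of $m$, we follow the method through $m+1$ iterations. Put

$$h_j=h\circ T^j,\qquad \omega=\frac{2\sqrt\kappa}{\kappa+1}=\frac1{\sqrt{1+S^2}} .$$

Let $\mathcal F_j$ be the $\sigma$-algebra generated by $u$ and the last $j$ vectors of $\xi$. Below, $Z$ is a standard normal variable and $\chi_l^2$ is a chi-square variable with $l$ degrees of freedom, with $\chi_0=0$. Such variables are independent when they occur together.

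**Lemma 3.2.** Let $0\le j\le m$ and $l=m-j$. Then $h_j$ is $\mathcal F_{j+1}$-measurable. Under $\nu$ and conditionally on $\mathcal F_j$, the variable $e^{-2h_j}$ is stochastically dominated by

$$W_l=\frac{1-\omega^2}{1+\omega^2\chi_l^2/Z^2}.$$

For every integer $p\ge1$,

$$\mathsf E\,W_l^{p/2}\le\exp\Big(-\tfrac12\omega\sqrt{lp}+\tfrac12\omega^2l\Big). \tag{3.3}$$

*Proof.* By (2.6), the last vector of $T^j\xi$ is the original vector $w_{m+1-j}$. The first vector $u^{(j)}$ is $\mathcal F_j$-measurable and lies in the span of the $j+1$ vectors generating $\mathcal F_j$. This proves the measurability of $h_j$.

Let $L$ be the orthogonal complement of that span in $E$. It has dimension $l+1$. The density (2.8) depends only on $u$, so $w_{m+1-j}$ is conditionally uniform on the unit sphere of $L$. By (2.10), the projection of $Gu^{(j)}$ on $L$ has length at most $S\,(u^{(j)})^TGu^{(j)}$.

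The value of $b^2/a^2$ at $T^j\xi$ is therefore conditionally dominated by $S^2Z^2/(Z^2+\chi_l^2)$. Substitution in (2.7) gives $W_l$.

Inequality (3.3) is trivial for $l=0$, so let $l\ge1$. For $t,c\ge0$ we have the standard identities

$$(1+t)^{-p/2}=\mathsf E\exp(-t\chi_p^2/2),\qquad \mathsf E\exp\big(-c^2/(2Z^2)\big)=e^{-c}.$$

They give

$$\mathsf E\,W_l^{p/2}=(1-\omega^2)^{p/2}\,\mathsf E\exp(-\omega\chi_l\chi_p). \tag{3.4}$$

Put $N=\min(l,p)$. Write $\chi_l^2$ and $\chi_p^2$ as sums of $N$ independent chi-square variables with $l/N$ and $p/N$ degrees of freedom, respectively. These numbers are at least one but need not be integers. By the Cauchy–Schwarz inequality, $\chi_l\chi_p$ is at least a sum of $N$ independent copies of $U=\chi_{l/N}\chi_{p/N}$.

For real $f\ge1$ we have $\mathsf E\chi_f\,\mathsf E\chi_{f+1}=f$ and $\mathsf E\chi_{f+1}\le\sqrt{f+1}$. Hence $\mathsf E\chi_f\ge\sqrt{f/2}$, and

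$$\mathsf EU\ge\frac{\sqrt{lp}}{2N},\qquad \mathsf EU^2=\frac{lp}{N^2}.$$

Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we obtain

$$\mathsf E\exp(-\omega\chi_l\chi_p)\le\exp\Big(-\tfrac12\omega\sqrt{lp}+\tfrac12\omega^2\max(l,p)\Big).$$

Since $(1-\omega^2)^{p/2}\le\exp(-\omega^2p/2)$, (3.3) follows from (3.4). □

**Theorem 3.3.** The geometric mean of the convergence factor satisfies

$$\exp\Big(-\int R\,d\nu\Big)\le\frac{\kappa-1}{\kappa+2\sqrt{m\kappa}+1}. \tag{3.5}$$

If $0<r\le\min\big(\tfrac18\sqrt{m/\kappa},\ \tfrac1{50}\big)$, then

$$\nu\{R\le r\}\le\exp\Big(-\frac{m^2}{128\,\kappa r}\Big),\qquad \mu\{R\le r\}\le\kappa\exp\Big(-\frac{m^2}{128\,\kappa r}\Big). \tag{3.6}$$

*Proof.* Lemma 3.2 with $j=0$ gives

$$\int R\,d\nu=\int h\,d\nu\ge\log\frac{\kappa+1}{\kappa-1}+\tfrac12\mathsf E\log\Big(1+\frac{\omega^2\chi_m^2}{Z^2}\Big).$$

The variable $\chi_m^2$ is the arithmetic mean of $mZ_1^2,\dots,mZ_m^2$, where the $Z_i$ are independent standard normal variables. By concavity, the last term is at least

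$$\tfrac12\mathsf E\log\big(1+m\omega^2Z_1^2/Z^2\big)=\log(1+\omega\sqrt m).$$

The equality holds because $Z_1/Z$ has the Cauchy distribution; it is Poisson's formula for $\log|1-i\omega\sqrt m\,z|$ at $z=i$. This proves (3.5).

Put $\Sigma=h_0+\dots+h_m$ and $\delta=\omega\sqrt m$. We apply (3.3) successively for $j=m,m-1,\dots,0$, and use

$$\sum_{l=0}^m l=\tfrac12m(m+1),\qquad \sum_{l=0}^m\sqrt l\ge\sum_{l=0}^m\frac l{\sqrt m}=\tfrac12(m+1)\sqrt m .$$

The result is

$$\int e^{-p\Sigma}d\nu\le\exp\Big(\tfrac14(m+1)(\delta^2-\delta\sqrt p)\Big).$$

By Theorem 2.2, the conditional expectation of $\Sigma$ with respect to the invariant sets is $(m+1)R$. Jensen's inequality shows that $\int e^{-p(m+1)R}d\nu$ satisfies the same bound. By Markov's inequality,

$$\nu\{R\le r\}\le\exp\Big((m+1)\big(pr-\tfrac14\delta\sqrt p+\tfrac14\delta^2\big)\Big).$$

Since $\delta^2\ge m/\kappa$, the number $\beta=\delta/(8r)$ is at least one. Take $p=\lceil\beta^2\rceil$, so that $\beta\le\sqrt p\le\sqrt2\,\beta$. As $r\le1/50$,

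$$pr-\tfrac14\delta\sqrt p+\tfrac14\delta^2=r\big((\sqrt p-\beta)^2-\beta^2+16r\beta^2\big)\le-\tfrac12r\beta^2=-\frac{\delta^2}{128\,r}.$$

This proves the first inequality in (3.6). The second follows from $\mu\le\kappa\nu$. □

Theorem 3.3 shows that for moderately large $m$ the gain is not due to a few fast runs. If $\kappa\ge40m$, then

$$\nu\Big\{R\le\tfrac18\sqrt{m/\kappa}\Big\}\le\exp\Big(-\tfrac1{16}\sqrt{m^3/\kappa}\Big).$$

We can also take $r=3/\sqrt\kappa$. If $\kappa\to\infty$ and $m^2/(\sqrt\kappa\log\kappa)\to\infty$, then a uniformly distributed start gives a factor smaller than the second one in (1.2), with probability tending to one.

The next theorem concerns arbitrary initial data and does not use Assumption A as a hypothesis. Its condition on the parameters covers both choices made in the algorithm of [10].

**Theorem 3.4.** Let $G$ be nonscalar. Let each parameter in (2.2) be either a prescribed constant or the quotient $\sigma_{k-j}/(y_{k-j}^TH_{k,j}y_{k-j})$.

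(a) If $n\ge m+2$, the method does not terminate for Lebesgue almost all initial data.

(b) If $n=m+2$, then for almost all initial data $\lim F_k^{1/k}$ exists and lies in $(0,1)$.

*Proof.* Let $D_{-1}$ be the open set of all initial data, and let $D_k$ be its open subset on which $g_0,\dots,g_k$ are nonzero. On $D_{k-1}$, the vector $g_k$ is a rational function of the data whose denominator does not vanish.

There is an invariant subspace of dimension $m+2$ on which $G$ is nonscalar. By Theorem 3.1, some initial data therefore belong to every $D_k$. Hence none of these rational functions is identically zero, and their zero sets are null. This proves (a).

Now let $n=m+2$. Let $\Phi$ assign to the data in $D_m$ the orthogonal projectors on $u,w_1,\dots,w_m$ at iteration $m$. This is a rational map into the manifold obtained from $\Omega$ by ignoring signs. Its image contains $T^m\xi$ for every nonterminating $\xi$, so it has full measure.

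By Sard's theorem, the differential of $\Phi$ is surjective at some point. Since $\Phi$ is rational, the differential is surjective outside a proper algebraic set. Thus the inverse image of a null set is null. We apply this to the exceptional set of Theorem 3.1 and obtain (b). □

## 4. LARGE-SCALE PROBLEMS WITH ONE OUTLYING EIGENVALUE

In this section $n\ge m+2$ is arbitrary and, after division by a positive constant,

$$G=I+\theta vv^T,\qquad \|v\|=1,\quad\theta>-1,\quad\theta\ne0. \tag{4.1}$$

With an empty storage the method terminates after at most two iterations. After a warm start, every conjugate state satisfies Assumption A with $v\in E$. Put $v_0=v^Tu$ and $v_j=v^Tw_j$. Then

$$a=1+\theta v_0^2,\qquad b=\theta v_0v_{m+1}. \tag{4.2}$$

**Theorem 4.1.** Let $G$ have the form (4.1). For any $m$, any parameters and any initial data, either the method terminates after at most $2m+1$ iterations, or there is a constant $c>0$ such that $F_{k+1}\ge cF_k>0$ for all $k$.

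*Proof.* Define

$$Q(\xi)=\frac{|v_0v_1\cdots v_{m+1}|}{1+\theta v_0^2}=\frac{|b|}{|\theta|\,a}\,|v_1\cdots v_m|. \tag{4.3}$$

The replacement of $(u,w_{m+1})$ by $(u',w')$ changes $\psi$ by a right angle. By (2.10) it preserves $|b|/a$, and hence $Q$. The subsequent permutation preserves the first expression in (4.3). Thus $Q\circ T=Q$.

Suppose that $g_m\ne0$, and let $\xi$ be the state at iteration $m$. If $Q(\xi)>0$, then $|b|/a\ge|\theta|Q(\xi)$ at this and every later iteration. The second alternative follows from (2.7).

If $Q(\xi)=0$, some $v_j$ vanishes. For $j=0$ we have $b=0$ at $\xi$. For $j\ge1$ we have $b=0$ at $T^{m+1-j}\xi$. In both cases at most $m+1$ further iterations are made. □

For the parameters of Theorem 3.4, the second alternative holds for almost all initial data, however large $m\le n-2$ may be.

From now on $\theta=\kappa-1>0$. We fix a subspace $E$ of dimension $m+2$ containing $v$, and the measures $\mu$ and $\nu$ refer to this subspace. Under $\mu$, the vector $(v_0,\dots,v_{m+1})$ is uniform on the unit sphere. Therefore $\eta=v_0^2+v_{m+1}^2$ has density proportional to $(1-\eta)^{m/2-1}$ on $(0,1)$. Also $K=\det C=1+\theta\eta$. The substitution $z=\sqrt K$ turns (3.2) into

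$$\int R\,d\nu=\frac{\displaystyle\int_1^{\sqrt\kappa}(\kappa-z^2)^{m/2-1}\log\frac{z+1}{z-1}\,dz}{\displaystyle\int_1^{\sqrt\kappa}(\kappa-z^2)^{m/2-1}\,dz}. \tag{4.4}$$

The following theorem shows that the acceleration in Theorem 3.3 cannot hold almost surely.

**Theorem 4.2.** Let $G$ have the form (4.1) with $\theta=\kappa-1$ and $\kappa>3m+2$. Then

$$R(\xi)\le\frac{4(3m+1)}{\kappa-3m-2}$$

on a subset of $\Omega$ of positive measure.

*Proof.* The probability measure $\nu'$ proportional to $Q^2\nu$ is invariant, because $Q\circ T=Q$. Put $\Pi=v_1^2\cdots v_m^2$. Birkhoff's theorem, the inequality $h\le a^2/(2b^2)$ and (4.3) give

$$\int R\,d\nu'=\int h\,d\nu'\le\frac{\int\Pi\,d\nu}{2\int\Pi\,(b/a)^2\,d\nu}.$$

By (2.10), the mean of $(b/a)^2$ over $\psi$ is

$$\frac{(K-1)^2}{8K}\ge\frac{\theta\eta-1}{8}.$$

The conditional mean of $\Pi$ given $\eta$ is proportional to $(1-\eta)^m$. Let $\bar\eta$ be the mean of $\eta$ for the density proportional to $K^{-1/2}(1-\eta)^{3m/2-1}$. We have shown that

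$$\int\Pi\,(b/a)^2d\nu\ge\frac{\theta\bar\eta-1}{8}\int\Pi\,d\nu .$$

This density is the product of the increasing function $(\eta/K)^{1/2}$ and a multiple of the beta density with parameters $1/2$ and $3m/2$. Hence $\bar\eta$ is at least the mean of that beta distribution, which is $1/(3m+1)$. Therefore

$$\int R\,d\nu'\le\frac{4(3m+1)}{\kappa-3m-2}.$$

The set on which $R$ does not exceed its mean has positive measure under $\nu'$, and so also under $\mu$. □

Although $Q$ prevents ergodicity, the rate becomes deterministic for large storage.

**Theorem 4.3.** Let $G$ have the form (4.1) with $\theta=\kappa-1$. Let $m\to\infty$ and $\kappa/m\to t\in(0,\infty)$. Then, under either $\nu$ or $\mu$, the rate $R$ converges in probability to

$$R_\infty(t)=\frac{\displaystyle\int_1^\infty e^{-z^2/(2t)}\log\frac{z+1}{z-1}\,dz}{\displaystyle\int_1^\infty e^{-z^2/(2t)}\,dz}. \tag{4.5}$$

*Proof.* Divide the numerator and denominator of (4.4) by $\kappa^{m/2-1}$. For large $m$, the weight $(1-z^2/\kappa)^{m/2-1}$ is at most $e^{-z^2/(4t)}$, and it tends to $e^{-z^2/(2t)}$. Dominated convergence gives

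$$\int h\,d\nu\to R_\infty(t). \tag{4.6}$$

Put $X_j=\theta(v^Tu^{(j)})^2$, where $u^{(j)}$ is the first vector of $T^j\xi$. For $0\le j\le m$ put $Y_j=\theta v_{m+1-j}^2$. From (2.5), (2.7) and (4.2),

$$X_{j+1}=\frac{Y_j}{(1+X_j)^2+X_jY_j},\qquad h_j=-\tfrac12\log(X_jX_{j+1}). \tag{4.7}$$

Fix $N$. Under $\mu$, the variables $X_0,Y_0,\dots,Y_{N-1}$ converge jointly in law to independent copies of $tZ^2$. The density of $\nu$ is $c_0/(1+X_0)$, and $c_0$ has a finite positive limit. Under $\nu$ these variables therefore still converge to independent variables, with the law of $X_0$ reweighted by $1/(1+X_0)$.

In the limit, (4.7) defines a Markov chain on $(0,\infty)$. It is stationary by Theorem 2.2. Its transition law from $x$ has a positive density on $(0,1/x)$. No two transition laws are mutually singular, so the chain cannot have two disjoint absorbing sets. It is therefore ergodic. Denote by $h_j^\infty$ the variables (4.7) for this chain.

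We have

$$0\le h_0\le\log(1+X_0)+\tfrac12\big(\log2+|\log X_0|+|\log Y_0|\big).$$

Under $\mu$, each variable $\sqrt m\,v_j$ has a uniformly bounded density and second moment at most one. The density of $\nu$ is also uniformly bounded. Hence $h_0$ is bounded in $L^2(\nu)$, and by invariance the same bound holds for every $h_j$. We may thus pass to the limit in first moments. In particular, $\mathsf Eh_0^\infty=R_\infty(t)$ by (4.6).

The rate $R$ is the conditional expectation of $N^{-1}\sum_{j<N}h_j$ with respect to the invariant sets. Therefore

$$\limsup_{m\to\infty}\int|R-R_\infty(t)|\,d\nu\le\mathsf E\Big|\frac1N\sum_{j<N}h_j^\infty-R_\infty(t)\Big| .$$

The right-hand side tends to zero as $N\to\infty$, by ergodicity of the chain. This proves the assertion for $\nu$.

Finally, $c_0\ge1$, so $d\mu/d\nu\le1+X_0$. For any event $B$ and any $M>0$,

$$\mu(B)\le M\nu(B)+\frac1M\Big(1+\frac{\theta}{m+2}\Big).$$

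This transfers the convergence in probability to $\mu$. □

As $t\to\infty$, the numerator of (4.5) is asymptotic to $\log t$ and the denominator to $\sqrt{\pi t/2}$. Thus

$$R_\infty(t)\sim\sqrt{\frac2{\pi t}}\;\log t .$$

In this regime, the order $\sqrt{m/\kappa}$ of the mean rate guaranteed by (3.5) is sharp up to the factor $\log(\kappa/m)$.

## 5. CONCLUSION

On a quadratic function of effective dimension $m+2$, the warm-started m-step BFGS method with perfect line search is a measure-preserving system, for every choice of its free parameters. It almost never terminates or converges superlinearly. Nevertheless, for $\kappa\ge m$ its mean rate under the invariant measure is at least of order $\sqrt{m/\kappa}$. The same order holds with high probability under that measure when $m^3/\kappa$ is large.

These results describe the method without restarts; a restart inside the quadratic region would restore termination. The probability statements refer to the measures $\mu$ and $\nu$, and Theorem 4.2 shows that other distributions of the stored pairs can give slower rates. We have not determined the typical rate when the effective dimension exceeds $m+2$, where only Theorem 3.4(a) applies, or for functions which are not quadratic near the solution.
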